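# Simulated Annealing with Steps of Fixed Length: the Critical Exponent for Lipschitz Objectives is 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The annealing algorithm of Bohachevsky, Johnson and Stein (1986) takes random steps of a fixed length $R$, at a temperature proportional to the $g$th power of the gap between the current value and the optimal value. Locatelli (2000) proved convergence, typically for all $g>1$, after replacing these steps by steps spread over a ball. Here the original steps are analysed, on a convex body of dimension at least two which contains a ball of radius $2R$. The algorithm converges in probability for every Lipschitz objective and every starting point if and only if $g\ge 4/3$. If the optimal value is replaced by the record minus a sequence $t_k\downarrow0$, the necessary and sufficient condition is that $g\ge4/3$ and $\limsup t_k^g\log k=\infty$. For a Lipschitz objective with no two global minima at distance $R$, no restriction on $g>0$ is needed.

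**Key words:** Simulated annealing; Continuous global optimization; Cooling schedule; Nonreversible Markov chain

## 1. Introduction

We consider the problem of approximating

$$f^*=\min_{x\in X}f(x),\qquad X\subset\mathbb R^d .$$

Simulated annealing, derived in [5, 11] from the sampling method of [15], approaches it by the following scheme.

1. Choose $Y_0\in X$ and set $k:=0$.
2. Compute a temperature $c_k\ge0$ from the observations made so far, and draw a candidate $X_{k+1}$ from a distribution $D(Y_k,\cdot)$.
3. Set $Y_{k+1}:=X_{k+1}$ with probability
$$\exp\{-[f(X_{k+1})-f(Y_k)]_+/c_k\},\tag{1}$$
and $Y_{k+1}:=Y_k$ otherwise. If $c_k=0$, exactly the ascents are rejected.
4. Increase $k$ and return to Step 2.

With $B_\epsilon=\{x\in X:f(x)\le f^*+\epsilon\}$, the algorithm is said to converge if

$$\forall\epsilon>0\qquad\lim_{k\to\infty}P[Y_k\in B_\epsilon]=1.\tag{2}$$

One of the first algorithms of this kind for continuous problems is that of Bohachevsky, Johnson and Stein [3]. Its candidate lies at distance exactly $R$ from $Y_k$, in a random direction, and

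$$c_k=\alpha\,[f(Y_k)-\hat f_k]_+^{\,g},\tag{3}$$

where $\alpha,g>0$ and $\hat f_k$ is $f^*$ or an estimate of it.

The existing theory does not appear to cover this algorithm. Hajek's criterion [10] concerns finite spaces and deterministic temperatures. Adaptive temperatures are allowed in [1, 17] for candidates spread over all of $X$, and in [12] for candidates spread over a neighbourhood. The closest result is Locatelli's [13]. He treats (3) with $\hat f_k=f_k^*-t_k$, where $f^*_k$ is the record and $t_k\downarrow0$ slowly. For objectives with finitely many global minima and regular level sets he obtains convergence for every $g>1$, but the candidate is required to have a density on the whole ball of radius $R$. Later work on state-dependent temperatures [2, 6, 7, 8] deals with processes that are reversible when their parameters are frozen. The chain defined by (1) and (3) is in general not reversible.

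This paper determines for which parameters the algorithm with its original steps converges on all Lipschitz objectives. Let $d\ge2$, and let $X$ be a convex body containing a ball of radius $2R$. For $\hat f_k=f^*$ the necessary and sufficient condition is $g\ge4/3$, whatever $\alpha$ and $d$ are. For $\hat f_k=f_k^*-t_k$ it is $g\ge4/3$ together with

$$\limsup_{k\to\infty}\,t_k^g\log k=\infty .\tag{4}$$

Nothing is assumed about the set of global minima or the level sets. In particular, the theorem of [13] does not carry over to the original steps. For $1<g<4/3$ the lack of reversibility can pump the chain out of the global minima, however slowly $t_k$ decreases.

Section 2 specifies the algorithm and the assumptions. Section 3 proves convergence, and Section 4 shows that the conditions are necessary. The lemmas are proved in the Appendix.

## 2. The algorithm with steps of fixed length

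Let $m$ be the Lebesgue measure, $S(x,R)$ the closed ball with centre $x$ and radius $R$, and $\sigma_x$ the uniform distribution on its boundary. An infeasible candidate is drawn again, so that

$$D(x,E)=\sigma_x(E\cap X)/\sigma_x(X).$$

The estimate $\hat f_k$ may be any function of the past. The *exact version* uses $\hat f_k=f^*$. The *record version* uses $\hat f_k=f_k^*-t_k$, where $f_k^*=\min_{i\le k}f(Y_i)$ and $\{t_k\}$ is deterministic, positive, nonincreasing and tends to 0.

**ASSUMPTION 1.** *$d\ge2$, and $X$ is convex, compact and contains a ball of radius $2R$.*

**ASSUMPTION 2.** *$f$ is Lipschitz continuous.*

Both assumptions are in force throughout. In the proofs we normalize so that $R=1$, $S(0,2)\subset X$ and $f^*=0$. We put $n=d-1$ and $V(u)=m(B_u)$. The letters $c,C$ denote positive constants that may change from line to line. By convexity, and then by Assumption 2, for $y\in X$ and $0<u\le1$,

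$$m(S(y,u)\cap X)\ge cu^d,\qquad V(u)\ge cu^d.\tag{5}$$

We use three standard facts about $\sigma=\sigma_0$.

- The measure $m(dx)\sigma_x(dy)$ is symmetric. Hence $D$ is reversible with respect to $\mu(dx)=\sigma_x(X)\,m(dx)$ on $X$.
- The convolution $\sigma*\sigma$ has a density proportional to $|w|^{-1}(4-|w|^2)^{(d-3)/2}$ on $|w|<2$.
- The fivefold convolution $\sigma^{*5}$ has a bounded density, since the Fourier transform of $\sigma$ is $O(|\xi|^{-n/2})$.

**OBSERVATION 1.** *We have $\inf_{x\in X}\sigma_x(X)>0$. There are $N$ and $q>0$, depending only on $X$ and $R$, such that $D^N(x,\cdot)\ge q\mu$ for all $x\in X$.*

*Proof.* If $|x|\ge1$, all directions within a fixed small angle of $-x$ are feasible by convexity, and they reduce $|x|$ by at least $1/2$. If $|x|\le1$, all directions within $\pi/3$ of $-x$ lead into $S(0,1)$. This proves the first claim, and gives $i$ with $D^i(x,S(0,1))\ge c$ for all $x$.

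The density of $\sigma*\sigma$ is bounded below on $|w|\le3/2$. Passing through $S(0,1/2)$, four further steps therefore give a law which dominates $c\mu$ on $S(0,1)$. By reversibility,

$$\int_{S(0,1)}D^i(x,E)\,\mu(dx)=\int_ED^i(y,S(0,1))\,\mu(dy)\ge c\mu(E).$$

So $N=2i+4$ works. ∎

Thus $\mu$ is comparable with $m$ on $X$, and $D(x,\cdot)\le C\sigma_x$. Since $\sigma*\sigma$ has a density,

$$\sup_{i\ge2}\ \sup_{x\in X}D^i(x,E)\to0\quad\text{as }m(E)\to0.\tag{6}$$

For $\theta\ge0$, let $P_\theta$ be the transition kernel of the algorithm with temperature $T(x)=\alpha[f(x)+\theta]^g$. The exact version has kernel $P_0$.

## 3. Convergence in probability of the algorithm

Three lemmas are needed. The first bounds from below the time required to climb from level $u$ to level $2u$, and it is the source of the exponent $4/3$.

**LEMMA 1.** *Let $g>1$, $V(0)=0$ and $K>0$. There is $c>0$ such that the following holds for all small $u>0$. If $Y_0\in B_u$ has a density bounded by $K/V(u)$, then with probability at least $1/2$ the exact version stays in $B_{2u}$ up to iteration $c\,u^{4-3g}/V(8u)$.*

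*Proof.* In Appendix A.

The second lemma shows that $B_u$ is entered with probability of order at least $V(u)$. Some points may have almost all of their candidates near global minima, so we start from the set

$$\Gamma_\epsilon=\{x\in X\setminus B_\epsilon:\ D(x,X\setminus B_\epsilon)>\epsilon\}.$$

**LEMMA 2.** *For every $\epsilon>0$ there are $c,K,u_0>0$ such that the following holds for all $x\in\Gamma_\epsilon$.*

*(a) If $V(0)>0$, then $P_0^{N+1}(x,B_0)\ge c$.*

*(b) If $V(0)=0$ and $0<u<u_0$, then $P_0^i(x,\cdot)\ge cV(u)\nu$ for some $i\le N+3$ and some probability $\nu$ on $B_u$ with density at most $K/V(u)$.*

*Proof.* In Appendix B.

The third lemma turns long absences from $\Gamma_\epsilon$ into convergence. For the exact version put

$$\varrho_k(\epsilon)=\inf_{x\in\Gamma_\epsilon}P[\,Y_i\notin\Gamma_\epsilon\text{ for }N+3\le i\le k\mid Y_0=x\,],$$

with value 1 if $\Gamma_\epsilon$ is empty.

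**LEMMA 3.** *Suppose that $\sum_k\varrho_k(\epsilon)=\infty$ for all $\epsilon>0$. Then (2) holds for every estimate such that $\hat f_k\to f^*$ in probability.*

*Proof.* In Appendix C.

**THEOREM 1.** *Let Assumptions 1 and 2 hold. Suppose either that $g\ge4/3$, or that $g>0$ and no two global minima are at distance $R$. Then (2) holds, from any starting point, whenever $\hat f_k\to f^*$ in probability. This includes the exact version. It includes the record version if, with $\Delta F=\max_Xf-f^*$,*

$$\sum_k\exp\{-N\Delta F/(\alpha t_k^g)\}=\infty.\tag{7}$$

*Proof.* We verify the hypothesis of Lemma 3. If $V(0)>0$, then $\varrho_k(\epsilon)\ge c$ by Lemma 2(a), since the exact version never leaves $B_0$.

Let $V(0)=0$. By (5), there are arbitrarily small $u$ with $V(8u)\le9^dV(u)$. If $g\ge4/3$, then $u^{4-3g}\ge1$. For these $u$, Lemma 1 shows that the chain started from the law $\nu$ of Lemma 2 stays in $B_{2u}$ for $k(u)=\lfloor c/V(u)\rfloor$ iterations with probability at least $1/2$.

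The same holds if no two global minima are at distance $R$. In that case compactness shows that, for small $u$, every candidate drawn from $B_u$ raises $f$ by at least a fixed amount. It is accepted with probability at most $\exp(-cu^{-g})$, whereas $k(u)\le Cu^{-d}$.

In both cases Lemma 2(b) gives $k(u)\varrho_{k(u)}(\epsilon)\ge c$, and $k(u)\to\infty$. A nonincreasing summable sequence is $o(1/k)$, so $\sum_k\varrho_k(\epsilon)=\infty$.

In the record version $c_k\ge\alpha t_k^g$. By Observation 1, the conditional probability that $Y_{k+N}\in B_\epsilon$, given the past up to iteration $k$, is at least $q\mu(B_\epsilon)\exp\{-N\Delta F/(\alpha t_{k+N}^g)\}$. Under (7) every $B_\epsilon$ is therefore visited almost surely, and $\hat f_k\to f^*$. ∎

## 4. Failure of convergence for $g<4/3$

For $\theta>0$, Observation 1 shows that $P_\theta$ has a unique invariant distribution $\pi_\theta$. We construct an objective for which $\pi_\theta$ does not concentrate at the global minima as $\theta\to0$.

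**LEMMA 4.** *Let $0<g<4/3$ and $\alpha>0$, and let a sequence of positive values of $\theta$ tending to 0 be given. There is a Lipschitz function $f$ with $f^*=0$ and exactly two global minima such that, along a subsequence,*

*(a) $\int f\,d\pi_\theta\ge c>0$;*

*(b) the $\pi_\theta$ have densities that are uniformly bounded outside each $B_\epsilon$, $\epsilon>0$.*

*Proof.* In Appendix D.

We describe the function here. Its global minima are $x_s^*=(s/2,0,\dots,0)$, $s=\pm1$. For $g<1$ it is simply $f(x)=\min_s|x-x_s^*|$.

For $1\le g<4/3$, fix a small $\iota>0$, depending on $d$ and $g$, and put

$$\eta=\frac{\iota}{1000},\quad\kappa=1+2\iota,\quad\kappa'=1+\iota,\quad\chi=\kappa(g-1),$$

$$\beta=\frac12+\chi+4\eta,\quad\beta'=\beta+\frac\iota4,\quad p_+=\frac{12}\eta,\quad p_-=\frac6\eta.$$

For small $\iota$ we have $3\chi+11\eta<1$, $\kappa g<2$, $\beta'<6/7$ and $\beta'/\kappa'<\beta/(1+\eta)$.

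Let $\psi(v)=1-\sqrt{1-|v|^2}$ for $v\in\mathbb R^n$. For $|z|,|v|\le1/10$, write $(s,z,v)$ for the point $(s/2+z-s\psi(v),\,v)$. These coordinates describe two patches around the minima, and they preserve volume. Two points of the patches are at distance 1 exactly when they have the form $(s,z,v)$ and $(-s,z',v')$ with

$$z'-z=s[\psi(v'-v)-\psi(v)-\psi(v')]=-s\,v\cdot v'+O\big(|v||v'|(|v|+|v'|)^2\big).\tag{8}$$

In particular $|z'-z|\le2|v||v'|$. The density of the candidate's coordinate $v'$ is a constant times $1+O(|v'-v|^2)$.

With $\omega=v/|v|$, define

$$\zeta=|v|^{1/\beta},\qquad b=(\zeta-z)_+,\qquad r=\frac{b}{(2+s\omega_1)z^{1+\eta}},$$

where $r=\infty$ if $z\le0$, and $r=0$ if $z>0=b$. Take a sequence $\ell_j\downarrow0$ with $\ell_1$ small and $\Lambda\le\ell_j/\ell_{j+1}\le\Lambda^2$, where $\Lambda$ is a large absolute constant. Put $h_j=\ell_j^{\kappa'}$ and $v_j=40\,\ell_j^{1-\beta}e_1$, where $e_1$ is the first unit vector of $\mathbb R^n$, and let

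$$f_0=z_+^\kappa+\min\{b,\,r^{p_s}\},\qquad f_j=h_j+4(|z|-\ell_j)_++4(|v-v_j|-\ell_j^{\beta'})_+\quad(j\ge1).$$

Set $f=\min\{\bar h,\inf_{j\ge0}f_j\}$ on the patches and $f=\bar h$ elsewhere. The constant $\bar h>0$ is so small that $f=\bar h$ near the boundary of the patches. Finally define $\theta_j$ by

$$\alpha\theta_j^g=\frac{h_j}{1+3\chi\log(1/\ell_j)}.\tag{9}$$

By thinning the given sequence and interpolating geometrically, we choose the $\ell_j$ so that infinitely many $\theta_j$ belong to it.

The set $\{z>0,\ b=0\}$ is the *floor* of two valleys rising from the minima. The adjacent layer $\{z>0,\ 0<b\le3z^{1+\eta}\}$ is their *shell*. The chain jumps back and forth between the valleys. Since the shell is hotter than the floor and is shaped differently on the two sides, these jumps produce a net motion uphill. Transport by a nonuniform temperature is known in physics in connection with Landauer's blowtorch effect [4, 14]. The functions $f_j$ intercept most descending trajectories before they come close to the minima.

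For $g>1$ this objective satisfies Assumptions 1–3 of [13]. Indeed, by Remark 2(d) in the Appendix, $V(\epsilon)$ is asymptotic to a multiple of a power of $\epsilon$, and the component of $B_\epsilon$ containing either minimum carries asymptotically half of it. The failure proved next is therefore due to the steps.

**THEOREM 2.** *Let Assumption 1 hold, let $0<g<4/3$ and $\alpha>0$, and let $\{t_k\}$ satisfy (4). There is a Lipschitz objective with exactly two global minima on which the record version violates (2) from every starting point, and the exact version violates (2) from some starting point.*

*Proof.* Let $k\to\infty$ along a sequence on which $t_k^g\log k\to\infty$. Put $w=\lfloor k^{1/(4d)}\rfloor$ and $u=k^{-1/(2d)}$. By monotonicity, $[k/2,k]$ contains a window of $w$ consecutive iterations on which $t_i$ varies by at most $u$. Let $\theta$ be the last value of $t_i$ in this window. Then $\theta\to0$ and $\theta\ge t_k\ge(\log k)^{-1/g}$. These values do not depend on the objective, so we may take $f$ and a subsequence from Lemma 4.

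In the record version up to iteration $k$, and also under $P_\theta$, every candidate is accepted with probability at least $k^{-o(1)}$. By Observation 1 and (5), each block of $N$ iterations visits $B_u$ with conditional probability at least $k^{-1/2-o(1)}$. Hence $f^*_{\lfloor k/2\rfloor}\le u$ with probability tending to 1.

On this event, the temperatures in the window differ from those of $P_\theta$ by a factor $1+O(u/\theta)$. The derivative of (1) with respect to $\log c_k$ is at most 1. So the two chains can be coupled throughout the window, except with probability $O(wu/\theta)\to0$. Moreover $P_\theta^N(x,\cdot)\ge k^{-o(1)}\mu$, so $w$ steps of $P_\theta$ bring any law within $o(1)$ of $\pi_\theta$ in total variation. At the end of the window, $Ef(Y_i)\ge c-o(1)$. Since $f$ is bounded, (2) fails.

For the exact version, use Lemma 4(b) to extract a weak* limit of the densities outside every $B_\epsilon$. It defines a finite measure $\pi_0$ on $\{f>0\}$, which is nonzero by Lemma 4(a). Acceptance probabilities from points outside $B_\epsilon$ converge uniformly as $\theta\to0$, so $\pi_0P_0\le\pi_0$ on $\{f>0\}$. The two minima are hit with probability zero. Both sides therefore have the same mass, and $\pi_0$ is invariant. By dominated convergence, (2) cannot hold from every starting point. ∎

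Together the two theorems give the characterization.

**THEOREM 3.** *Let Assumption 1 hold and let $\alpha,g>0$.*

*(a) The exact version satisfies (2) for all Lipschitz objectives and all starting points if and only if $g\ge4/3$.*

*(b) The record version does so if and only if $g\ge4/3$ and (4) holds.*

*Proof.* Under (4), the $k$th term of (7) is $k^{-o(1)}$ along a subsequence. The terms are nonincreasing, so (7) holds for every $\Delta F$. By Theorems 1 and 2, only the necessity of (4) remains.

Suppose that $t_k^g\le C/\log k$ for $k\ge2$. Take $|x^*|=2$, $L=2\alpha C+1$ and $f(x)=\min\{1+L|x|,\,L|x-x^*|\}$, and start at $0$. As long as the chain has not moved, it moves at iteration $k\ge2$ with probability at most $k^{-2}$. With positive probability it never moves, although $f(0)=1>f^*$. ∎

## 5. Conclusion

Under Assumption 1, the algorithm of [3] converges on all Lipschitz objectives exactly when $g\ge4/3$. The same threshold holds for the record estimate of [13], provided that (4) is satisfied. With a consistent estimate of $f^*$, failure below the threshold is possible only when two global minima are one step apart. The counterexamples are not smooth, and the threshold for smooth objectives is not determined here.

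## Appendix

### A. PROOF OF LEMMA 1

Put $\lambda=u^{1-g}$ and $\Phi(t)=-t^{1-g}/(\alpha(g-1))$, so that $\Phi'(t)=1/(\alpha t^g)$. We compare the exact version with the Metropolis chain that has the same candidates and acceptance probability $\exp\{-[\Phi(f(y))-\Phi(f(x))]_+\}$. This is a modified landscape of the kind used in [6]. The comparison chain preserves the $\sigma$-finite measure $e^{-\Phi(f)}\mu$, and almost surely neither chain visits $B_0$.

Let $\mathcal E$ be the event of leaving $B_{2u}$ within $k$ iterations, where $k\le u^{4-3g}/V(8u)$. The initial law is at most $CV(u)^{-1}e^{\Phi(u)-\Phi(f)}\mu$. By invariance and (5), the comparison chain satisfies

$$\tilde P[\mathcal E]\le CkV(u)^{-1}e^{\Phi(u)-\Phi(2u)}\le e^{-c\lambda}.\tag{10}$$

We next bound the relative entropy of one iteration. Let $f(x)=t\le2u$ and $f(y)=(1+h)t$ with $h>0$. The two acceptance probabilities are $e^{-\Delta}$ and $e^{-\tilde\Delta}$, where

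$$\Delta=\frac{t^{1-g}}\alpha\,h,\qquad\tilde\Delta=\frac{t^{1-g}}\alpha\int_0^h(1+w)^{-g}\,dw\le\Delta .$$

The relative entropy of the first decision with respect to the second is at most their chi-square divergence, and hence at most

$$\frac{\min\{1,\Delta-\tilde\Delta\}^2}{e^{\tilde\Delta}-1}.$$

For $h>1$ this is at most $Ce^{-c\lambda}$. For $h\le1$ we have $\Delta-\tilde\Delta\le Ct^{1-g}h^2$ and $\tilde\Delta\ge ct^{1-g}h$. Since $e^{\tilde\Delta}-1\ge\tilde\Delta^4/24$, the bound is then $C\lambda^{-2}$.

The case $h\le1$ requires $y\in B_{4u}$. If $L$ is a Lipschitz constant of $f$ and $w=4u/L$, then $S(y,w)\cap X\subset B_{8u}$ for such $y$. By (5) and Fubini's theorem,

$$cw^d\sigma_x(B_{4u})\le\int_{B_{8u}}\sigma_x(S(y',w))\,dy'\le Cw^{d-1}V(8u).$$

So each iteration started in $B_{2u}$ contributes at most $C\lambda^{-2}V(8u)/u$; the term $Ce^{-c\lambda}$ is absorbed by (5).

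By the chain rule, the two path laws, stopped on leaving $B_{2u}$, have relative entropy $\mathcal H\le Ck\lambda^{-2}V(8u)/u$. The standard inequality $P[\mathcal E]\log(1/\tilde P[\mathcal E])\le\mathcal H+\log2$ and (10) give

$$P[\mathcal E]\le\frac{CkV(8u)}{u\lambda^3}+\frac C\lambda .$$

Since $u\lambda^3=u^{4-3g}$, the lemma follows. ∎

### B. PROOF OF LEMMA 2

Let $x=x_0,x_1,\dots$ be the walk with kernel $D$. On the event $f(x_1)>\epsilon$, the law of $x_{N+1}$ dominates $q\epsilon\mu$. For $\epsilon'<\epsilon$, discard the paths for which one of $x_2,\dots,x_{N+1}$ lies in $E=\{0<f\le\epsilon'\}$. By (6), the remaining law dominates $q\epsilon\phi\mu$, where $0\le\phi\le1$, $\phi=0$ on $E$, and $\int(1-\phi)\,d\mu\to0$ as $\epsilon'\to0$, uniformly in $x$.

Using (6) again, fix $\epsilon'$ so that $D^2\phi\ge1/2$ everywhere and $\int_{B_0}\phi\,d\mu\ge\mu(B_0)/2$. Every candidate drawn from outside $B_{\epsilon'}$ is accepted with probability at least $c$. Following the retained paths up to their first visit to $B_0$ proves (a).

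If $V(0)=0$, the same argument gives $P_0^{N+1}(x,\cdot)\ge c\phi\mu$. By reversibility,

$$(\phi\mu)D^2(B_u)=\int_{B_u}D^2\phi\,d\mu\ge cV(u).$$

The first of these two steps is accepted with probability at least $c$. The second is a descent, unless the first has already ended in $B_u$. Hence $(\phi\mu)P_0^i(B_u)\ge cV(u)$ for $i=1$ or $i=2$. Since $\mu P_0\le\mu+\mu D=2\mu$, we also have $(\phi\mu)P_0^i\le4\mu$. The normalized restriction of this measure to $B_u$ is the required $\nu$. ∎

### C. PROOF OF LEMMA 3

We use the zero-two law [9, 16]: if $U$ is a positive linear contraction of an $L^1$ space and $\|U^{i+1}-U^i\|<2$ for some $i$, then $\|U^{k+1}-U^k\|\to0$. We apply it to $P_0$ acting on finite signed measures, which form such a space.

Let $\bar q=q\mu(X)$, and let $\phi(y)$ be the probability of a rejection at $y$. If $\sum_{i=0}^NP_0^i\phi(x)\le\bar q/4$, the chain agrees with the walk $D$ for $N+1$ steps, except with probability $\bar q/4$. Then $P_0^N(x,\cdot)$ and $P_0^{N+1}(x,\cdot)$ have a common part of mass at least $\bar q/2$.

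Otherwise, for some $i\le N$, the measure $\phi(y)P_0^i(x,dy)$ has mass at least $\bar q/(4N+4)$. It is a common part of $P_0^i(x,\cdot)$ and $P_0^{i+1}(x,\cdot)$, and we apply $P_0^{N-i}$ to it. Thus $\|P_0^{N+1}-P_0^N\|<2$, and so $\|P_0^{k+1}-P_0^k\|\to0$.

For fixed $k$, at most $N+3$ of the events

$$\{Y_{k-i}\in\Gamma_\epsilon,\ \ Y_j\notin\Gamma_\epsilon\text{ for }k-i+N+3\le j\le k\},\qquad0\le i\le k,$$

can occur together. Hence $\sum_{i\le k}P_0^{k-i}(x,\Gamma_\epsilon)\varrho_i(\epsilon)\le N+3$. Keep a fixed number of terms, let $k\to\infty$, and then let that number grow. This gives $\sup_xP_0^k(x,\Gamma_\epsilon)\to0$ for every $\epsilon>0$.

If $\epsilon'<\epsilon$ and $x\notin\Gamma_{\epsilon'}$, then

$$P_0(x,X\setminus B_\epsilon)\le\max\big\{\epsilon',\ \exp[-(\epsilon-\epsilon')/(\alpha\epsilon'^g)]\big\},$$

which tends to 0 with $\epsilon'$. Therefore $\sup_xP_0^k(x,X\setminus B_\epsilon)\to0$.

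Now let $\hat f_k\to0$ in probability. Given $\delta>0$, fix $l$ with $\sup_xP_0^l(x,X\setminus B_\epsilon)\le\delta$. Choose $\epsilon=\epsilon_l>\dots>\epsilon_0>0$ such that

$$\exp[-(\epsilon_{i+1}-\epsilon_i)/(\alpha(2\epsilon_i)^g)]\le\delta/l .$$

While the estimates lie in $[-\epsilon_0,\epsilon_0]$, a visit to $B_{\epsilon_0}$ is followed by an exit from $B_\epsilon$ within $l$ iterations with probability at most $\delta$. Outside $B_{\epsilon_0}$, the acceptance probabilities tend uniformly to those of $P_0$ as the estimate tends to 0. Couple the algorithm with $P_0$ from iteration $k-l$ until iteration $k$ or the first visit to $B_{\epsilon_0}$. This gives $\limsup_kP[Y_k\notin B_\epsilon]\le2\delta$. ∎

### D. PROOF OF LEMMA 4

We work with the chain $P_\theta$. An accepted move is called a *jump*. Let $A(x,y)$ be the acceptance probability and $a(x)=\int A(x,y)D(x,dy)$, so that the mean holding time at $x$ is $1/a(x)$.

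A point is *cold* if $f<h_*$ and *hot* otherwise. The threshold $h_*>0$ is chosen after $f$, small enough for the estimates below, and does not depend on $\theta$. At cold points $D(x,\cdot)=\sigma_x$. Let $H$ be the cold part of the floor and $W$ the rest of the cold set. For $g<1$ put $H=\emptyset$.

Remarks 1–6 concern $1\le g<4/3$ and $\theta=\theta_J$ with $J$ large. We write

$$\ell=\ell_J,\qquad\underline\ell=10^{-5}\ell,\qquad\overline\ell=\ell^{1-2\eta}.$$

Constants never depend on $J$.

**REMARK 1.** The function $f$ is Lipschitz and vanishes only at $x_\pm^*$. Let $x$ lie on the floor or the shell, with $z$ small. Then $f(x)=f_0(x)$. If $|x'-x|=1$ and $f(x')\le z^{1+3\eta}$, then one of the following holds:

- $x'$ lies on the floor or the shell, and $|z'-z|\le Cz^{2\beta}$;
- $f(x')=f_j(x')$ for some $j\ge1$ with $\ell_j\ge z/C_0$, where $C_0$ is an absolute constant.

*Proof.* The function $\min\{b,r^{p_s}\}$ is continuous. Where $r^{p_s}<b$, we have $b<3z^{1+\eta}$ and $|v|\ge z$, so its gradient is at most $Cr^{p_s}(1/b+1/z+1/|v|)\le C$. Hence $f$ is Lipschitz. Also

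$$f_0\le|z|+\zeta\le|z|+|v|,\qquad f_j\to4|z|+4|v|\quad(j\to\infty).$$

So the infimum defining $f$ is attained, and its zeros are those of $f_0$.

At $x$ we have $\zeta\le2z$ and $f_0\le2z$. If $z\ge2\ell_j$, the second term of $f_j$ is at least $2z$. If $z<2\ell_j$, the third term is. Thus $f(x)=f_0(x)$.

If $f(x')=f_0(x')$, then $b'\le\max\{f(x'),3(z'_+)^{1+\eta}\}$, so $\zeta'\le2z'_++z$. Since $\beta>1/2$, we have $|z'-z|\le2(2z\zeta')^\beta=o(z+\zeta')$. Therefore $\zeta'\le4z$, and the first alternative follows.

If $f(x')=f_j(x')$ with $j\ge1$, then $z\le|z'|+2|v||v'|$ yields $z/2\le\ell_j+164z^\beta\ell_j^{1-\beta}$. As $\beta<6/7$, the second alternative follows. ∎

We take $\Lambda=10^6C_0$, with $C_0\ge1$. Then the second alternative forces $j\le J$ whenever $z\ge\underline\ell/4$.

**REMARK 2.** Let $y$ lie in a patch and let $h>0$ be small.

(a) At every cold point, $\sigma_x\{f\le f(x)\}\ge cf(x)^{\beta n}$. On the floor and the shell, for small $z$, this measure is at least $cz^{\beta n}$.

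(b) The part of the shell with $h\le z\le2h$ has $\sigma_y$-measure at most $Ch^{\beta n+\eta/2}$.

(c) If $h_*$ is small, then
$$\int_W\frac{\sigma_y(dx)}{a(x)}\le\frac12,\qquad\int_W\frac{dx}{a(x)}\le C.\tag{11}$$

(d) On $B_h$ we have $|z|\le Ch^{1/\kappa}$ and $|v|\le Ch^{(1-\beta)/\kappa}$. Moreover $\sigma_y(B_h)\le Ch^{\beta n/\kappa}$, and $V(h)\sim m(B_h\cap H)=ch^{(1+\beta n)/\kappa}$.

*Proof.* In the patch opposite to $y$, the unit sphere about $y$ is a graph $z=\Xi(v)$ with bounded second derivatives, and $\sigma_y$ is comparable with $dv$. We distinguish three kinds of points.

*Floor and shell.* By (8), the candidates with $|v'|\le z^\beta/2$ and $s\,v\cdot v'\ge|v||v'|/2$ lie on the floor and have $z'\le z$. This gives (a) for these points.

On $|v|\le Ch^\beta$, the function $|v|^{1/\beta}-\Xi(v)$ is strongly convex with modulus $ch^{1-2\beta}$. On any line, the set where it lies in $[0,Ch^{1+\eta}]$ therefore has length at most $Ch^{\beta+\eta/2}$. This proves (b). That part of the shell contributes $O(h^{\eta/2})$ to the first integral in (11).

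*Other points with $f=f_0\in[h,2h]$.* Here $r\ge1$ and $f=z_+^\kappa+b$, so $|z|,\zeta\le Ch^{1/(1+\eta)}$. These points have $\sigma_y$-measure at most $Ch^{\beta n/(1+\eta)}$.

Take the smallest $j$ with $h_j\le h$. Then $\ell_j\ge ch^{1/\kappa'}$, so $|z|,\zeta=o(\ell_j)$. Every candidate with $|v'-v_j|\le\ell_j^{\beta'}$ has $|z'|\le\ell_j$, and hence a value at most $h_j$. These candidates have measure at least $ch^{\beta'n/\kappa'}$. Since $\beta'/\kappa'<\beta/(1+\eta)$, (a) holds, and the contribution to (11) is bounded by a positive power of $h$.

*Points with $f=f_j<f_0$ and $f\in[h,2h]$.* Here $f_j\ge4(|z|+|v|)-C\ell_j^{1-\beta}\ge4f_j-C\ell_j^{1-\beta}$. Hence $ch^{1/(1-\beta)}\le\ell_j\le(2h)^{1/\kappa'}$, which leaves $O(\log(1/h))$ indices. For each of them, $|z|\le\ell_j+f/4$ and $|v-v_j|\le\ell_j^{\beta'}+f/4$.

If $f(x)\le4\ell_j$, consider the candidates with

$$\ell_j^\beta/2\le|v'|\le\ell_j^\beta,\qquad-s\,v\cdot v'\ge|v||v'|/2 .\tag{12}$$

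By (8) they have $\ell_j\le z'\le86\ell_j$. So they lie on the floor, below the level $h_j$.

If $f(x)>4\ell_j$, then $|z|\le f(x)/2$ and $|v|\le Cf(x)^{1-\beta}$. The candidates with $|v'|\le cf(x)^\beta$ then satisfy $f_0(x')\le|z'|+\zeta'\le f(x)$.

In both cases $\sigma_x\{f\le f(x)\}\ge c\max(\ell_j,h)^{\beta n}$, which gives (a). Each index contributes to (11) at most

$$C(\ell_j^{\beta'}+h)^n/\max(\ell_j,h)^{\beta n}\le Ch^{(\beta'-\beta)n/\kappa'}.$$

Summing over dyadic $h$ proves the first inequality in (11). The same estimates hold for the graphs $z=\text{const}$, and integration in $z$ gives the second. The bounds on $z$ and $v$ found in the three cases also give (d). In particular, the three parts of $B_h$ outside the floor have volumes at most of order $h^{(1+\beta n+\eta)/\kappa}$, $h^{(1+\beta n)/(1+\eta)}$ and $h^{(1+\beta'n)/\kappa'}\log(1/h)$. ∎

By the symmetry of $m(dx)\sigma_x(dy)$, (11) has the following consequence, which we call the *halving property*. If a measure on $W$ has density at most $K$, then its image under one jump has density at most $K/2$ on the cold set.

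We now turn to the uphill motion. Fix a small $z\ge\underline\ell/2$, and put

$$T_E=\alpha(z^\kappa+\theta+E)^g,\qquad\tau=T_0/(z^\kappa+\theta).$$

By (9),

$$\alpha z^{\kappa+\chi}\le T_0\le C(z^\kappa+h_J)\le Cz^{\kappa'},\qquad\alpha z^\chi\le\tau\le C.\tag{13}$$

The *frozen chain* is an auxiliary chain in which $z$ does not move. Its states are the pairs $(s,\xi)$, where $\xi=v/z^\beta$ and the point $(s,z,v)$ has $r\le1$. The energy of a state is $E=r^{p_s}$. The chain jumps from $(s,\xi)$ to $(-s,\xi')$ with density proportional to $\exp\{-(E'-E)_+/T_E\}$. In accordance with (8), the *gain* of this jump is $-s\,\xi\cdot\xi'$.

**REMARK 3.** Start the frozen chain uniformly on the floor of side $+$. Its expected total gain up to the first return to that floor is at least $cz^{\chi+5\eta/2}$.

*Proof.* The floor is the unit ball. The remaining states satisfy $|\xi|=[1+z^\eta r(2+s\omega_1)]^\beta$, so on them

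$$d\xi=cz^\eta(2+s\omega_1)(1+O(z^\eta))\,dr\,d\omega.$$

They have measure $O(z^\eta)$, and the layer $dr$ has first moment $z^\eta(s\bar ce_1+O(z^\eta))\,dr$ for a constant $\bar c>0$. Each jump is uniform on the floor with probability $1-O(z^\eta)$. Hence the kernel contracts the total variation between laws on the same side by a factor $O(z^\eta)$, and the mean gain from any state is $O(z^\eta)$.

Give each jump the weight $e^{-E/T_0}e^{-(E'-E)_+/T_E}\,d\xi\,d\xi'$. For energies $E<E'$, the upward weight exceeds the downward weight by

$$\varphi(E,E')=e^{-E/T_0}\big[e^{-(E'-E)/T_E}-e^{-(E'-E)/T_0}\big].$$

The bracket lies between 0 and $\log(T_E/T_0)\le g\tau E/T_0$. Thus $0\le\varphi\le g\tau$, and $\varphi=0$ if one of the two states is on the floor. Also $\varphi\ge c\tau$ on the rectangle $[T_0,2T_0]\times[3T_0,4T_0]$, where $T_E\ge(1+\tau)T_0$.

The marginal of these weights on the initial state is therefore invariant up to an error $O(z^{2\eta}\tau)$ in total variation. By contraction, it is within $O(z^{2\eta}\tau)$ of an invariant measure, whose mass is of order 1. Passing to that measure changes the total gain by $O(z^{3\eta}\tau)$.

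The gain changes sign when a jump is reversed, so only $\varphi$ contributes. With $k_s(E)=\frac d{dE}E^{1/p_s}$, the total gain under the invariant measure is

$$\bar c^{\,2}z^{2\eta}\iint_{0<E<E'<1}\varphi(E,E')\,[k_+(E)k_-(E')-k_-(E)k_+(E')]\,dE\,dE'+O(z^{3\eta}\tau).$$

The ratio $k_-/k_+=2E^{\eta/12}$ is increasing, so the integrand is nonnegative. The rectangle alone contributes at least $c\tau T_0^{\eta/4}\ge c\tau z^{\eta/2}$ to the integral. The stationary gain per jump is thus at least $c\tau z^{5\eta/2}$. Arrivals on the floor of side $+$ are regeneration times, and the claim follows from (13). ∎

We return to the true chain. Let $M$ be a large integer, depending only on $d,g,\iota$, and put $\delta=\eta/(2M)$. A *cycle* starts at a floor point, with coordinate $z$, and consists of the jumps up to the next arrival on the floor of side $+$. It *breaks*, and ends there, at the first jump which

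(i) has acceptance probability below $\exp(-z^{-\delta})$, or else

(ii) lands outside the floor and the shell, or else

(iii) is the $M$th jump and does not complete the cycle.

**REMARK 4.** Let $z\ge\underline\ell/2$ be small. The mean duration of the cycle is at most $Cz^{-\beta n}$. Breaks (i) and (iii) have total probability at most $z^{10}$. Break (ii) is impossible if $z\ge\overline\ell$, and otherwise has probability at most $C\ell^{3\chi+\iota/5}$.

*Proof.* A jump not of kind (i) raises $f$ by at most $z^{-\delta}$ times the current temperature. Since $g\ge1$, it multiplies the temperature by at most $Cz^{-\delta}$. So, as long as (i) has not occurred,

$$f\le z^\kappa+CT_0z^{-\eta/2}\le Cz^{\kappa'-\eta}.\tag{14}$$

By Remark 1, all points before a break have coordinate $z+O(z^{2\beta})$. By Remark 2(a), $a\ge cz^{\beta n}$ at these points. This bounds the duration, and shows that (i) has probability at most $Cz^{-\beta n}\exp(-z^{-\delta})$.

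Break (iii) requires at least $M/2-1$ landings in the shell. By Remark 2(b), each has conditional probability $O(z^{\eta/2})$. For large $M$ this gives the bound $z^{10}$.

At a break (ii), Remark 1 gives $f=f_j\ge h_j$ with $j\le J$ and $\ell_j\ge cz$. If $z\ge\overline\ell$, then $T_0\le Cz^{\kappa'+2\eta}$ by (13), and (14) contradicts $h_j\ge cz^{\kappa'}$.

If $z<\overline\ell$, then (14) gives $\ell_j\le Cz^{1-\eta}$. The candidates in question have measure at most $Cz^{(1-\eta)\beta'n}\le Cz^{\beta n}\ell^{\iota/5}$. Moreover the path has climbed to the level $h_J$, so the product of its acceptance probabilities is at most

$$\exp\Big\{-\frac{h_J-z^\kappa}{\alpha(h_J+\theta)^g}\Big\}\le C\ell^{3\chi}.$$

For $g=1$ this inequality is trivial. For $g>1$ it follows from (9), because $z^\kappa/h_J$ and $h_J/\theta$ are bounded by positive powers of $\ell$. Integrating over the at most $M$ jumps completes the proof. ∎

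Let $G$ be the substochastic kernel that sends the starting point of a cycle to its end point if the cycle does not break. Put $\gamma_0=3\chi+11\eta$.

**REMARK 5.** Let $\Psi=1-z$, or $\Psi=z^{-\gamma}$ with $\gamma>0$ fixed. On the floor with $z\ge\underline\ell/2$ we have $G\Psi=(1+o(1))\Psi$ as $z\to0$. For small $z\ge\underline\ell$,

$$G(G\Psi)-G\Psi\le-z^{1+\gamma_0}|\Psi'(z)|.\tag{15}$$

*Proof.* By Remark 4, a break has probability $O(z^{\chi+5\eta})$, and an unbroken cycle changes $z$ by $O(z^{2\beta})$. This gives the first claim.

For (15), we couple two consecutive cycles with the frozen chain at the initial value $z$. Consider a point $(s',z',v')$ with $z'=z+O(z^{2\beta})$, and compare its value of $f_0-z^\kappa$ with the frozen energy of $(s',v'/z^\beta)$. We claim that if either is at most $T_0z^{-\eta}$, then they differ by $O(T_0z^{\chi+5\eta})$.

At these levels the minimum in $f_0$ is $r^{p_s}$, because $b<r^{p_s}$ implies $b>z^{1+2\eta}$. The two values of $r$ differ by $O(z^{2\beta-1-\eta})$, and $(T_0z^{-\eta})^{1/p_s}\ge z^\eta$. By the mean value theorem, the values of $r^{p_s}$ differ by $O(T_0z^{2\beta-1-3\eta})$. By (13), $z'^\kappa-z^\kappa=O(T_0z^{2\beta-1-\chi})$. Since $2\beta-1=2\chi+8\eta$, the claim follows.

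Corresponding acceptance probabilities thus differ by $O(z^{\chi+5\eta})$. For targets above the level $T_0z^{-\eta}$, both are at most $\exp(-cz^{-\eta/2})$, by (14). The candidate density is constant up to a factor $1+O(z^{2\beta})$. Hence, except with probability $O(z^{\chi+5\eta})$, neither cycle breaks and the two chains take the same values of $v$.

On this event, (8) shows that the second cycle increases $z$ by $z^{2\beta}$ times the frozen gain, up to $O(z^{4\beta})$. The exceptional event changes the expected frozen gain by $O(z^{\chi+5\eta})$, since frozen cycles have uniformly geometric tails. The second frozen cycle starts from the uniform law, so Remark 3 applies to it.

Since $\Psi\ge0$, the left side of (15) is at most the expected increment of $\Psi$ over the second cycle, on the event that neither cycle breaks. By Taylor's formula this is at most

$$-|\Psi'(z)|\,z^{2\beta}\big(cz^{\chi+5\eta/2}-Cz^{\chi+5\eta}\big).$$

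As $2\beta+\chi+3\eta=1+\gamma_0$, we obtain (15). ∎

A *run* starts at a point of $H$ and consists of successive cycles. It ends when the chain becomes hot or a cycle breaks, with one exception: once a cycle starts at $z<\overline\ell$, the run lasts until the chain becomes hot. Put

$$\bar\gamma=\beta n+(3g-2)/2 .$$

The hypothesis $g<4/3$ means precisely that $3(g-1)<\bar\gamma-\beta n<1$.

**REMARK 6.** A run started at coordinate $z$ has mean duration at most $Cz^{-\bar\gamma}$.

*Proof.* We first show that, from any cold point, the mean time to become hot is at most $C\overline\ell^{\,-\bar\gamma}$. In exponents, $O(\iota)$ has a constant depending only on $d$.

*Holding times.* On the cold set, $a\ge c\ell^{\kappa^2\beta n}$. If $f(x)\ge\ell^{\kappa^2}$, this is Remark 2(a). Otherwise Remark 2(d) shows that all candidates with $|v'|\le\ell^{\kappa\beta}$ have value at most $C\ell^\kappa\le\alpha\theta^g$.

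*Leaving $W$.* After five jumps from $W$ the density is at most $\ell^{-C}$, because $\sigma^{*5}$ has a bounded density. By the halving property, $W$ is left after $O(\log(1/\ell))$ jumps on average.

*Leaving the bottom of the floor.* From a floor point with $z<2\underline\ell$, every candidate with $|v'-v_J|\le\ell^{\beta'}$ has $|z'|\le\ell$. Its value is at most $h_J$, so by (9) it is accepted with probability at least $c\ell^{3\chi}$. From there the candidates (12), with $j=J$, lead to the floor at $z\ge\ell$, and they are accepted with probability at least $c$. At both starting points $a\le\sigma_x(B_\ell)+e^{-c\ell/h_J}\le C\ell^{\beta n/\kappa}$. These two jumps thus have probability at least $c\ell^{3\chi+O(\iota)}$.

Repeating the attempt, the chain becomes hot or reaches the floor at $z\ge2\underline\ell$ in mean time at most $C\ell^{-\beta n-3\chi-O(\iota)}$.

*Climbing.* From such a floor point, perform cycles until the chain is hot, a cycle breaks, or a cycle ends at $z<\underline\ell$. By (15), $G\Psi$ is a nonnegative supermartingale along these cycles. Optional stopping and Remark 4 give the following.

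- With $\Psi=z^{-\beta n-\gamma_0}$: the mean duration is at most $C\ell^{-\beta n-\gamma_0}$, and the probability of reaching $z<\underline\ell$ is at most $2^{-1/2}(1+o(1))\le0.8$.
- With $\Psi=z^{-\gamma_0}$: the mean number of cycles is at most $C\ell^{-\gamma_0}$. So a break (ii) has probability $O(\ell^{\iota/5-11\eta})$, which tends to 0.
- With $\Psi=1-z$: the mean sum of $z^{1+\gamma_0}$ over the cycles is at most 1. So the other breaks have probability at most $h_*^{1/\kappa}$.

The chain therefore becomes hot with probability at least $0.1$. After a failure we start again. The total mean time is at most $C\ell^{-\beta n-3(g-1)-O(\iota)}$, which is at most $C\overline\ell^{\,-\bar\gamma}$ for small $\iota$.

This proves the remark for $z<\overline\ell$. For $z\ge\overline\ell$, apply (15) with $\Psi=z^{-\bar\gamma}$, noting that $\bar\gamma\ge\beta n+\gamma_0$. The mean time until the run ends, or a cycle starts below $\overline\ell$, is at most $Cz^{-\bar\gamma}$. The second outcome has probability at most $C(\overline\ell/z)^{\bar\gamma}$, and it costs a further mean time of at most $C\overline\ell^{\,-\bar\gamma}$. ∎

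The last remark covers all $0<g<4/3$. Put $\tilde f=f+\theta$ and $I=\int\tilde f\,d\pi_\theta$. From now on constants may depend on $h_*$.

**REMARK 7.** The law $\pi_\theta$ has a density $\rho\le CI\tilde f^{-M_0}$, where $M_0$ depends only on $d$ and $g$. Moreover (11) holds also for $g<1$.

*Proof.* Every cold $x$ has a candidate $x'$ with $f(x')\le f(x)$. For $g\ge1$ this follows from Remark 2(a), except at a minimum, where the other minimum serves. For $g<1$, translate $x$ from one minimum to the other. Candidates within distance $T(x)$ of $x'$ are accepted with probability at least $c$. Hence $a\ge c\tilde f^{gn}$ on the cold set, with $c$ independent of $h_*$. For $g<1$ the first integral in (11) is therefore $O(h_*^{(1-g)n})$, and the second is bounded. On the hot set $a$ is bounded below, so $a\ge c\tilde f^{gn}$ everywhere.

Let $g'=\min(g,1)$. Since $\tilde f(y)\le\tilde f(x)+T(x)\log(1/A(x,y))$, we have $\tilde f(y)^{p/g'}A(x,y)\le C_p\tilde f(x)^p$ for every $p>0$. Stationarity means that $a(y)\pi_\theta(dy)=\int\pi_\theta(dx)A(x,y)D(x,dy)$. As measures, then,

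$$\tilde f^{\,p/g'+gn}\pi_\theta\le C_p\,\sigma*(\tilde f^{\,p}\pi_\theta).$$

Apply this five times, starting from $p=1$, and use the boundedness of the density of $\sigma^{*5}$. ∎

We can now prove Lemma 4.

*Proof.* Part (b) follows from Remark 7. For (a), consider the stationary chain indexed by all integers. By Observation 1 it has been hot infinitely often in the past. After any hot time, start a run at each arrival in $H$ at which no run is in progress, including an arrival by the jump that ends a run. This defines the runs in terms of the past.

Call a jump into the cold set *fresh* if it starts from a hot point or ends a run by a break. We claim that the rate, per iteration, of the landing points of fresh jumps has density at most $CI$.

For jumps from hot points this is immediate from Remark 7. A break that ends a run belongs to a cycle with $z\ge\overline\ell$, so it is of kind (i) or (iii). Cycles start in $dx$ at rate at most $\rho(x)a(x)\,dx$. Reversing the path $x_0,\dots,x_i=y$, the density at $y$ is at most

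$$\sum_{i=1}^M\int\sigma_y(dx_{i-1})\cdots\sigma_{x_1}(dx_0)\ \rho(x_0)\,\frac{A(x_{i-1},y)}{a(x_1)\cdots a(x_{i-1})},$$

where the integral is over the paths that break at their $i$th jump.

For kind (i), the integrand is at most $CIz^{-C}\exp(-z^{-\delta})\le CI$, where $z$ is the coordinate of $x_0$. For kind (iii), all the points have coordinates comparable with the coordinate $z$ of $y$. By Remark 2, each intermediate floor point contributes a factor $C$, and each intermediate shell point a factor $Cz^{\eta/2}$. The result is at most $CIz^{(M/2-2)\eta/2-\kappa M_0}$, which is at most $CI$ when $M$ is large. This proves the claim.

Let $\nu$ be the rate of the landing points of those jumps which either start a run, or land in $W$ with no run continuing. Every such jump is fresh, or follows a fresh jump through finitely many jumps from $W$. By the halving property, $\nu$ has density at most $CI(1+\tfrac12+\tfrac14+\cdots)$.

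At any given iteration the chain is hot, is waiting in $W$ outside a run, or is in a run. Summing over the starting times of the waits and the runs, and using (11) and Remark 6, we obtain

$$1\le\frac I{h_*}+CI\int_W\frac{dx}{a(x)}+CI\int_Hz^{-\bar\gamma}\,dx.$$

The last term is absent for $g<1$. For $g\ge1$ its integral is at most $C\int_0^1z^{\beta n-\bar\gamma}dz$, which is finite because $\bar\gamma-\beta n<1$. Hence $I\ge c$, uniformly in $\theta$, and $\int f\,d\pi_\theta=I-\theta\ge c/2$ for small $\theta$. ∎
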